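\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{fact}{Fact}[section]
\newenvironment{proof}[1][Proof]{\par\textit{#1.} }{\hfill$\square$\par\medskip}

\newcommand{\wand}{\mathrel{-\mkern-6mu*}}
\newcommand{\pt}{\hookrightarrow}
\newcommand{\nil}{\mathbf{nil}}
\newcommand{\emp}{\mathbf{emp}}
\newcommand{\true}{\mathbf{true}}
\newcommand{\false}{\mathbf{false}}
\newcommand{\alloc}{\mathtt{alloc}}
\newcommand{\dom}{\mathtt{dom}}
\newcommand{\Com}{\mathtt{Com}}
\newcommand{\Rec}{\mathtt{Rec}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\mem}{\mathrel{\overline{\in}}}
\newcommand{\eqdef}{\overset{\triangle}{=}}
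\newcommand{\Ax}{\forall_x}
\newcommand{\Aa}{\forall_\alpha}
\newcommand{\Ex}{\exists_x}
\newcommand{\Ea}{\exists_\alpha}
\allowdisplaybreaks

\begin{document}

\title{Quantifier blocks in sequence-heap separation logic\\ and their decidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In sequence-heap separation logic, heap cells store sequences and formulae contain word equations. Cao, Zhang, Jin, Cao and Wang proved that its quantifier-free fragment is decidable. We determine exactly which prenex fragments have a decidable satisfiability problem. A fragment is given by a list of quantifier blocks of unbounded length, or by a conjunction of such lists. Free variables and both separating connectives are allowed, and the values are two atoms and infinitely many locations. There are two decidable cases. In the first, universal quantifiers over program variables alternate arbitrarily often with existential quantifiers over sequences. This case is in EXPSPACE, and it is PSPACE-complete for each fixed number of universal quantifiers. In the second, each conjunct has, after its leading existential quantifiers, only universal quantifiers of a single sort. All other fragments are undecidable.
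\end{abstract}

\section{Introduction}

Separation logic \cite{reynolds} describes heaps whose cells have a fixed number of fields. Sequence-heap separation logic (SeqSL), introduced by Cao, Zhang, Jin, Cao and Wang \cite{cao}, lets a cell hold a sequence of any length. Its main decidability theorem \cite[Theorem 4.1]{cao} covers the quantifier-free formulae. The properties that motivate the logic, however, need quantifiers. A leading example in \cite{cao} is a two-tier structure, in which an index cell $x$ lists the addresses of data blocks:
\begin{equation}\label{eq:tier}
(x\mapsto\alpha\circ\#)\;*\;\forall y\,\exists\beta.\,\bigl(y\mem\alpha\Rightarrow y\pt\#\circ\beta\bigr).
\end{equation}
Here $y\mem\alpha$ says that $y$ occurs in $\alpha$. On the negative side, \cite[Theorem 5.1]{cao} shows that the fragment $\Ax^*\Aa^*\cap\Ax^*\Ex^*\Ea^*$ is undecidable. The subscripts $x$ and $\alpha$ indicate quantifiers over program variables and over sequences, and $\cap$ indicates a conjunction.

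In this paper we settle \textbf{every fragment that can be written in this notation}, for formulae with free variables and both separating connectives. Call a quantifier \emph{inner} if it is universal or follows a universal quantifier. Theorem~\ref{thm:main} states that a fragment is decidable if and only if
\begin{itemize}
\item all its inner quantifiers are of the kinds $\Ax$ and $\Ea$, or
\item each conjunct has at most one kind of inner quantifier.
\end{itemize}

Both positive results are proved in a stronger form. The first extends the theorem of \cite{cao} from no quantifiers to \textbf{unboundedly many alternations}, with complexity bounds. It also admits membership tests on free sequence variables, and so it covers (\ref{eq:tier}). The second allows $\Aa$ to alternate with $\Ex$, provided that the program variables so quantified are not used as addresses. This proviso cannot be dropped.

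The classification corrects two secondary statements of \cite{cao}. The fragment $\Ax^*\Aa^*$, declared decidable in Corollary 4.2 there, is undecidable. The fragment $\Ex^*\Ea^*\Aa^*$, declared undecidable in Fact 5.1 there, is decidable. The results on word equations invoked for that fact concern finite alphabets, whereas a supply of infinitely many locations makes the alphabet infinite.

Section II fixes the logic and the cited tools. Section III states the classification and eliminates the separating connectives. Section IV proves the decidability results, and Section V proves the undecidability results. Section VI concludes. Three proofs about words are given in the Appendix.

\textbf{Related work.} For cells with two fields, Calcagno, Yang and O'Hearn \cite{cyo} showed that quantifier-free separation logic is PSPACE-complete and that the first-order logic is undecidable. Echenim, Iosif and Peltier \cite{eip} showed that the prefix $\exists^*\forall^*$ is already undecidable with two fields and separating implication. The same prefix is decidable in SeqSL, because an allocated cell need not hold a pair. Our Lemma~\ref{lem:tests} adapts the small-heap and test-formula methods of \cite{cyo,eip}.

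Existential word equations are decidable \cite{makanin}, also with regular constraints \cite{dgh} and over infinite alphabets \cite{furia,jlmr}. Over finite alphabets with at least two letters, one alternation is undecidable \cite{durnev,day}. For the free semigroup of countable rank, the positive theory is decidable \cite{vr} and the $\exists\forall^2\exists^3$ theory is not \cite{dzz}.

Our second decision procedure uses several known ideas. Parsing at local minima comes from induced suffix sorting \cite{nong,nunes}, and its local consistency was studied in \cite{akagi}. That shortest solutions of word equations compress well is due to Plandowski and Rytter \cite{pr} and underlies recompression \cite{jez}. Lemma~\ref{lem:nielsen} is a form of the classical construction of principal solutions \cite{lothaire}. Validating a sentence by repeatedly adding the equations that spoil a generic witness is reminiscent of Sela's procedure for free groups \cite{sela}. The automata we use are those of B\`es \cite{bes}. Table~\ref{tab} summarizes the boundary.

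\begin{table}[ht]
\centering\normalsize
\caption{Satisfiability in SeqSL, with free variables}\label{tab}
\begin{tabular}{lll}
\toprule
Fragment & Status & Reference\\
\midrule
quantifier-free & decidable & \cite{cao}\\
$\Ax^*\Aa^*\cap\Ax^*\Ex^*\Ea^*$ & undecidable & \cite{cao}\\
\midrule
$\{\Ax,\Ea\}^*$ & in EXPSPACE & Theorem~\ref{thm:one}\\
the same, with a fixed number of $\Ax$ & PSPACE-complete & Theorem~\ref{thm:one}\\
$\Ax^*\cap\Aa^*$ & decidable & Theorem~\ref{thm:two}\\
$\Ax^3\Aa$, \ $\Aa^*\Ex^*$, \ $\Ax^3\Ea^*\cap\Aa^*$ & undecidable & Theorem~\ref{thm:und}\\
$\Ax^3\Ex^*$, \ $\Aa^*\Ea^*$ & undecidable & Theorem~\ref{thm:und}, cf.\ \cite{cyo,dzz}\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

\subsection{Sequence-heap separation logic}

\begin{definition}[Syntax and models \cite{cao}]
Individual terms, sequence terms and formulae are given by
\begin{align*}
t_x &::= \nil\mid\#\mid x, \qquad\qquad t_\alpha ::= \varepsilon\mid t_x\mid\alpha\mid t_\alpha\circ t_\alpha,\\
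\varphi &::= t_x=t_x\mid t_\alpha==t_\alpha\mid\emp\mid t_x\mapsto t_\alpha\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi*\varphi\mid\varphi\wand\varphi\mid\exists x.\varphi\mid\exists\alpha.\varphi .
\end{align*}
Let $\Sigma=\mathrm{Loc}\uplus\{\nil,\#\}$, where $\mathrm{Loc}$ is countably infinite. A model $(s,h)$ consists of an assignment $s$, which sends program variables to $\Sigma$ and sequence variables to $\Sigma^*$, and a finite partial map $h$ from $\mathrm{Loc}$ to $\Sigma^*$.
\end{definition}

The formulae of \cite{cao} treat locations and data values alike, and we adopt the convention that every value other than the two atoms is a location. We call elements of $\Sigma$ \emph{letters} and sequences \emph{words}, and we often omit $\circ$.

The formula $\emp$ says that $h$ is empty, and $t\mapsto r$ says that $h$ consists of one cell, with address $s(t)$ and content $s(r)$. The formula $\varphi_1*\varphi_2$ holds if $h$ is a disjoint union of a heap satisfying $\varphi_1$ and a heap satisfying $\varphi_2$. The formula $\varphi_1\wand\varphi_2$ holds if $h\uplus h_1$ satisfies $\varphi_2$ whenever $h_1$ is disjoint from $h$ and satisfies $\varphi_1$. We write $|h|$ for the number of cells and put
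\[
t\pt r\;\eqdef\;(t\mapsto r)*\true,\qquad
\alloc(t)\;\eqdef\;t\ne\nil\wedge t\ne\#\wedge\bigl((t\mapsto\nil)\wand\false\bigr).
\]
Thus $\alloc(t)$ says that $s(t)\in\dom(h)$.

Truth is invariant under permutations of $\mathrm{Loc}$. When testing satisfiability, we may therefore guess the values of the free program variables up to renaming and treat them as constants. Conversely, constants such as numerals can be replaced by distinct free program variables. A formula is \emph{pure} if it contains none of $\emp,\mapsto,*,\wand$.

\subsection{Word equations and automata}

A morphism of free monoids is \emph{nonerasing} if it sends no letter to $\varepsilon$, and \emph{letter-to-letter} if it sends letters to letters. We use two known decision procedures.

\begin{fact}[Theorem 4 of \cite{dgh}]\label{fact:dgh}
Given a finite alphabet and a Boolean combination of word equations and regular constraints, the latter presented by nondeterministic automata, satisfiability can be decided in polynomial space.
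\end{fact}

A \emph{Presburger-guarded automaton} is a synchronous multitape automaton with finitely many states that reads words over $\mathbb N^d$, padded to equal length. Each transition is guarded by a Presburger formula on the current symbols, which may also test for padding.

\begin{fact}[Propositions 2.6, 2.7 and Theorem 3.9 of \cite{bes}]\label{fact:bes}
Suppose that the elements of a relational structure are coded injectively by words over $\mathbb N^d$, and that its domain and relations are recognized by given Presburger-guarded automata. Then its first-order theory is decidable, uniformly in these automata.
\end{fact}

\section{Prefix fragments of sequence-heap separation logic}

\subsection{Definition and classification}

\begin{definition}[Prefix fragment]
A \emph{prefix type} is an expression $P=Q_1^*\cdots Q_l^*$ with each $Q_i\in\{\Ex,\Ax,\Ea,\Aa\}$. A formula has type $P$ if it is prenex and its prefix matches $P$. Its matrix is any quantifier-free formula, and it may have free variables. The fragment $(P_1\cap\dots\cap P_r)\mathrm{SeqSL}$ consists of the conjunctions $\varphi_1\wedge\dots\wedge\varphi_r$ in which $\varphi_i$ has type $P_i$. We write $\In(P)$ for the set of kinds $Q_i$ that occur in or after the first universal block of $P$. It is empty if there is no such block.
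\end{definition}

\begin{theorem}[Classification]\label{thm:main}
The satisfiability problem of $(P_1\cap\dots\cap P_r)\mathrm{SeqSL}$ is decidable if and only if one of the following holds:
\begin{itemize}
\item[(I)] $\In(P_i)\subseteq\{\Ax,\Ea\}$ for all $i$;
\item[(II)] $|\In(P_i)|\le1$ for all $i$.
\end{itemize}
\end{theorem}

The proof is assembled at the end of Section V.

\subsection{Expressiveness of quantifier-free formulae}

Let $\psi$ be quantifier-free, of length $|\psi|$. Its \emph{address terms} and \emph{content terms} are the terms to the left and to the right of its symbols $\mapsto$. Denote these sets by $T$ and $R$. The \emph{tests} of $\psi$ are its heap-independent atomic formulae, the equalities between members of $T\cup\{\nil,\#\}$, the equations between members of $R$, and the statements
\[
\alloc(t),\qquad t\pt r,\qquad |h|\ge j\qquad\qquad(t\in T,\ r\in R,\ j\le2|\psi|).
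\]

\begin{lemma}\label{lem:tests}
The truth value of $\psi$ is determined by the truth values of its tests, and can be computed from them in polynomial space. This remains true if $\psi$ contains atomic formulae $t_x\mem\alpha$.
\end{lemma}

\begin{proof}
Fix $s$. The \emph{shape} of a heap is a pair $(f,n)$. For each location in $s(T)$, the map $f$ tells whether it is unallocated, which word of $s(R)$ it holds, or that it holds some other word. The number $n$ counts the cells outside $s(T)$. We show by induction that the truth of a subformula $\xi$ depends only on $f$ and $\min(n,|\xi|)$.

Atomic formulae and Boolean connectives are immediate. For $\xi_1*\xi_2$, let $n,n'\ge|\xi_1|+|\xi_2|$. Every splitting $n=n_1+n_2$ is matched by a splitting $n'=n_1'+n_2'$ with $\min(n_i,|\xi_i|)=\min(n_i',|\xi_i|)$. For $\xi_1\wand\xi_2$, the heaps disjoint from a heap of shape $(f,n)$ have exactly the shapes $(f_1,n_1)$ in which $n_1$ is arbitrary and $f_1$ allocates only locations that $f$ does not. This is because there are infinitely many locations and words. This set of shapes does not depend on $n$, which completes the induction.

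The tests determine the possible maps $f$, as well as the actual $f$ and $\min(n,|\psi|)$. Recursion over shapes, with counters capped at $|\psi|$, evaluates $\psi$ in polynomial space.
\end{proof}

\section{Decidable fragments}

\subsection{Universal program variables and existential sequences}

\begin{theorem}[First decidable fragment]\label{thm:one}
Consider the formulae
\begin{equation}\label{eq:one}
\varphi=\exists\bar\beta_0\,\forall x_1\,\exists\bar\beta_1\cdots\forall x_m\,\exists\bar\beta_m.\ \psi,
\end{equation}
where the $\bar\beta_i$ are possibly empty tuples of sequence variables and $\psi$ is quantifier-free. The matrix $\psi$ may also contain atomic formulae $t_x\mem\alpha$, for $\alpha$ in a set of at most $k$ free variables of $\varphi$. Satisfiability of these formulae is in EXPSPACE. For all fixed $m,k\ge0$ it is PSPACE-complete.
\end{theorem}

The fragment of \cite[Theorem 4.1]{cao} lies in the case $m=k=0$. In (\ref{eq:tier}), the first conjunct determines the splitting of the heap, so the quantifiers can be moved to the front. This gives a formula with $m=k=1$.

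The proof confines all quantifiers to a finite alphabet. Each superfluous letter is replaced by a long word, in a way that creates no new equalities.

\begin{lemma}\label{lem:retract}
Let $W$ be a finite set of words and $E\subseteq\Sigma$. For each letter $c\notin E$ occurring in $W$, let $a_c,b_c\in E$ be distinct. There is a morphism $\rho$ that fixes $E$, is injective on $W$, and sends each such $c$ into $\{a_c,b_c\}^+$.
\end{lemma}

\begin{proof}
We can treat the letters one at a time. Let $L$ exceed all lengths in $W$ and send $c$ to $a_c^Lb_c$. Take distinct words of $W$ and cancel their common prefix. Their images clearly differ unless one remainder begins with $c$ and the other, say $q$, begins with another letter. If $q$ avoids $c$, its image is shorter than $L$. Otherwise $q=rcq'$, where $r$ avoids $c$ and $0<|r|<L$. Then letter number $L+1$ of the image of $q$ is $a_c$, whereas in the other image it is $b_c$.
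\end{proof}

Let $D\supseteq\{\nil,\#\}$ be finite. A model is \emph{over $D$} if its addresses, its contents and the values of the free variables use only letters of $D$. Choose distinct letters $f_1,\dots,f_m\notin D$ and put $D_i=D\cup\{f_1,\dots,f_i\}$. Let $\varphi^D$ be $\varphi$ with $x_i$ ranging over $D_i$ and the variables of $\bar\beta_i$ ranging over $D_i^*$. In a model over $D$, the truth of $\varphi^D$ does not depend on the choice of the $f_i$. By expanding each $\forall x_i$ into a conjunction and renaming variables, we regard $\varphi^D$ as an existential formula with alphabet constraints.

\begin{lemma}\label{lem:alphabet}
Let $\varphi$ be as in Theorem~\ref{thm:one}.
\begin{itemize}
\item[(a)] A model over $D$ satisfies $\varphi$ if and only if it satisfies $\varphi^D$.
\item[(b)] If $\varphi$ is satisfiable, it has a model over a set $D$ with $|D|\le3|\varphi|+2^{k+1}$.
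\end{itemize}
\end{lemma}

\begin{proof}
Suppose first that a model over $D$ satisfies $\varphi^D$. We remove the restrictions from the inside out. Existential quantifiers cause no difficulty. At $\forall x_i$, the model and all earlier values use only letters of $D_{i-1}$. Exchanging $f_i$ with a letter $c\notin D_i$ shows that the instance $x_i=f_i$ implies the instance $x_i=c$. Hence $\varphi$ holds.

Now let $(s,h)$ be any model of $\varphi$. The \emph{type} of a letter is the set of those variables $\alpha$ to the right of $\mem$ whose values contain it. Let $D$ be a finite set that contains
\begin{itemize}
\item the two atoms and the values of the free program variables;
\item at least $\min(|h|,2|\psi|)$ addresses of $h$;
\item for each nonempty type, either all letters of that type or at least two of them.
\end{itemize}
There is such a set within the bound of (b). If the model is over some set $D$, that set also qualifies.

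Fix Skolem functions for the $\bar\beta_j$. Choose $f_1,\dots,f_m$ successively so that $f_i$ lies outside $D_{i-1}$, does not occur in the model, and does not occur in any witness $\bar\beta_j(x_1,\dots,x_j)$ with $j<i$ and $(x_1,\dots,x_j)\in D_1\times\dots\times D_j$. Only finitely many letters are excluded at each step.

Let $W$ contain the cell contents and the values of all variables and terms of $\varphi$, for all $\bar x\in D_1\times\dots\times D_m$. Apply Lemma~\ref{lem:retract} with $E=D_m$. If $c$ has nonempty type, take $a_c,b_c\in D$ of the same type. Otherwise take $\nil$ and $\#$. Put $s'=\rho\circ s$, and $h'(d)=\rho(h(d))$ for $d\in\dom(h)\cap D$.

The model $(s',h')$ is over $D$, and by the choice of the $f_i$ the words $\rho(\bar\beta_j)$ lie in $D_j^*$. With these witnesses every test keeps its truth value:
\begin{itemize}
\item Individual terms take values in $D_m$, which $\rho$ fixes.
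\item A letter of $D_m$ is allocated in $h'$ if and only if it is allocated in $h$.
\item Equations and tests $t\pt r$ are unaffected, since $\rho$ is injective on $W$.
\item Size tests are unaffected, by the choice of $D$.
\item Membership tests are unaffected. If a replaced letter $c$ occurs in a tested word $s(\alpha)$, then $a_c$ and $b_c$ already occur in it.
\end{itemize}
By Lemma~\ref{lem:tests}, $(s',h')$ satisfies $\varphi^D$, and hence $\varphi$. This proves (b). If $(s,h)$ was over $D$, the construction leaves it unchanged, which completes (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Take $D$ of the size given in Lemma~\ref{lem:alphabet}(b). Guess $\dom(h)\subseteq D\cap\mathrm{Loc}$ and the values of the free program variables, and introduce an unknown in $D^*$ for each cell content. For each of the at most $(|D|+m)^m$ tuples $\bar x$, guess truth values for the tests and check by Lemma~\ref{lem:tests} that they make $\psi$ true. The guessed values and the alphabet constraints form a system of word equations, inequations and regular constraints over $D_m$. Its size is exponential in general and polynomial for fixed $m,k$. Fact~\ref{fact:dgh} and Savitch's theorem give the upper bounds.

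For hardness we follow \cite{cyo}. Given a prenex quantified Boolean formula in $p_1,\dots,p_n$, take free program variables $z_i$ and let $\kappa_i$ be $z_i\mapsto\nil\vee z_i\mapsto\#$. Translate $p_i$ into $z_i\pt\nil$, the quantifier $\forall p_i$ into $\kappa_i\wand(\cdot)$, and $\exists p_i$ into $\neg(\kappa_i\wand\neg(\cdot))$. Conjoin $\emp$ and the statement that the $z_i$ are distinct locations. The result is quantifier-free, and it is satisfiable exactly when the given formula is true.
\end{proof}

\subsection{Universal sequences}

\begin{theorem}[Second decidable fragment]\label{thm:two}
Satisfiability is decidable for the formulae
\begin{equation}\label{eq:two}
(\forall\bar y.\ \psi_1)\ \wedge\ (\forall\bar\beta_0\,\exists x_1\,\forall\bar\beta_1\cdots\exists x_m\,\forall\bar\beta_m.\ \psi_2),
\end{equation}
where $\bar y$ is a tuple of program variables, the $\bar\beta_i$ are tuples of sequence variables, $\psi_1$ and $\psi_2$ are quantifier-free SeqSL formulae (without $\mem$), and no $x_i$ is an address term of $\psi_2$.
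\end{theorem}

Bounding the alphabet is not enough here, since the corresponding problem over a finite alphabet is undecidable \cite{durnev,day}. The proof has three steps.
\begin{enumerate}
\item Remove the heap and the quantifiers $\forall\bar y$.
\item Define the \emph{width} of a word, and show that quantification over words of bounded width is decidable.
\item Show that both models and witnesses can be taken of computably bounded width.
\end{enumerate}

\noindent\textbf{Step 1: removing the heap.}

\begin{lemma}\label{lem:heap}
If a formula $\varphi$ of the form (\ref{eq:two}) is satisfiable, it has a model with $O(|\varphi|^2)$ cells.
\end{lemma}

\begin{proof}
Let $(s,h)$ be a model. Replace the free variables in the terms of $\psi_1$ by their values. The resulting words over $\Sigma\cup\bar y$, together with the contents of the cells addressed by free program variables, are called \emph{patterns}. Let $D$ consist of the two atoms, the values of the free program variables, $\min(|h|,2|\varphi|)$ addresses of $h$, and every letter that stands in one pattern at a position where another pattern has a variable. Then $|D|=O(|\varphi|^2)$.

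Call a word \emph{plain} if it is obtained from a pattern by giving its variables values in $D$. If an instance $p(\bar a)$ of a pattern is plain, then every variable occurring in $p$ has its value in $D$. Indeed, in a pattern witnessing plainness, the same position holds either a variable or a letter that was put into $D$.

Let $h'$ have domain $\dom(h)\cap D$. Put $h'(d)=h(d)$ if this word is plain, and otherwise let $h'(d)$ be longer than all patterns. The tests of $\psi_2$ do not distinguish $h$ from $h'$, so the second conjunct still holds.

Given values $\bar a$ for $\bar y$, obtain $\bar a'$ by renaming the letters outside $D$ injectively to letters that occur neither in $D$ nor in the model. We claim that each test of $\psi_1$ has the same value at $(\bar a,h')$ as at $(\bar a',h)$. This is clear for allocation and size. It holds for equations because a variable can face only a variable or a letter of $D$. Finally consider $t\pt p$, where the address lies in $\dom(h')$. If all variables of $p$ have values in $D$, then $p(\bar a)=p(\bar a')$ is plain and the two tests agree. Otherwise both are false: $p(\bar a')$ contains a fresh letter, while $p(\bar a)$ is neither plain nor longer than all patterns. By Lemma~\ref{lem:tests}, $(s,h')$ satisfies $\forall\bar y.\psi_1$.
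\end{proof}

\begin{lemma}\label{lem:letters}
A pure formula $\forall\bar y.\omega$, with $\bar y$ program variables and $\omega$ quantifier-free, is effectively equivalent to an existential pure formula.
\end{lemma}

\begin{proof}
Take an equation of $\omega$ that contains a variable of $\bar y$ and is not an equality of individual terms. Write it as $rt==r't'$, where $r,r'$ are the longest prefixes of the two sides that avoid $\bar y$. For suitable values of new variables, one of the following holds:
\[
r==r',\qquad r==r'z\gamma,\qquad r'==rz\gamma,\qquad r==\gamma z\gamma_1\wedge r'==\gamma z'\gamma_2\wedge z\ne z'.
\]
These conditions avoid $\bar y$, so we can distinguish the cases existentially, outside $\forall\bar y$. The equation becomes $t==t'$, $z\gamma t==t'$, $t==z\gamma t'$ or $\false$, respectively. In the first three cases, if one side is the empty term, the equation is false. Otherwise both sides begin with individual terms, at least one of them in $\bar y$. We split off their equality, which leaves an equation with fewer occurrences of $\bar y$.

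Eventually $\bar y$ occurs only in equalities of individual terms. Quantifier elimination for an infinite set with equality then removes $\forall\bar y$.
\end{proof}

By Lemma~\ref{lem:heap} we can guess $\dom(h)$ and name each cell content by a free sequence variable. By Lemma~\ref{lem:tests} both matrices then become pure. We apply Lemma~\ref{lem:letters}, make the new variables free, and guess the values of all free program variables. After negation, Theorem~\ref{thm:two} is reduced to the following problem.

\begin{quote}
We are given $\chi(\bar u)=\exists\bar\beta_0\,\forall x_1\,\exists\bar\beta_1\cdots\forall x_m\,\exists\bar\beta_m.\,\omega$, where $\bar u$ is a tuple of $n$ sequence variables and $\omega$ is a Boolean combination of word equations with constants in a finite set $C_0\supseteq\{\nil,\#\}$. Decide whether $\chi$ is false for some value of $\bar u$.
\end{quote}

Lemma~\ref{lem:alphabet}(a) applies to $\chi$, and to the formulae obtained by deleting an initial part of its prefix, whenever $D\supseteq C_0$.

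\medskip\noindent\textbf{Step 2: words of bounded width.}

\begin{definition}[Parsing and width]
In a word $w$ over a linearly ordered alphabet, a \emph{valley} is an occurrence of a factor $ba^jc$ with $j\ge1$, $b>a$ and $c>a$. Cut $w$ after the first letter of each valley. The pieces are the \emph{blocks} of $w$, and $\pi(w)$ is the sequence of blocks, with $\pi(\varepsilon)=\varepsilon$.

Fix a linear order on $A_0=\Sigma$. Let $A_{\ell+1}$ be the set of nonempty valley-free words over $A_\ell$, ordered lexicographically. Then $\pi^\ell(w)$ is a word over $A_\ell$. The \emph{width} of $w$ is the maximum, over $\ell\ge0$, of the number of distinct letters in $\pi^\ell(w)$.
\end{definition}

The morphism $\ex:A_{\ell+1}^*\to A_\ell^*$ spells out blocks, so $\ex(\pi(w))=w$. We extend morphisms to the free groups on the same alphabets. The next two statements are proved in the Appendix.

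\begin{lemma}\label{lem:junction}
For all words $u,v$ and all $\ell$, the element $g_\ell(u,v)=\pi^\ell(u)^{-1}\,\pi^\ell(uv)\,\pi^\ell(v)^{-1}$ of the free group on $A_\ell$ has reduced length at most $15$.
\end{lemma}

For finite $A\subseteq\Sigma$ and $K\ge1$, let $\mathcal W(A,K)$ be the structure whose elements are the words over $A$ of width at most $K$. It has the relation $uv=w$, and unary predicates for each letter, for each set $D^*$ with $D\subseteq A$, and for having width at most $K_0$, for each $K_0\le K$.

\begin{proposition}\label{prop:auto}
The first-order theory of $\mathcal W(A,K)$ is decidable, uniformly in the ordered set $A$ and in $K$.
\end{proposition}

\noindent\textbf{Step 3: bounding the width.}

\begin{definition}[Diagram]
A \emph{diagram} over a finite alphabet $B$ is a finite family $(w_j)_{j\in J}$ of words over $B$, called its \emph{members}, with a set $S$ of triples $(i,j,l)$ such that $w_iw_j=w_l$. Each $b\in B$ must be present as a designated \emph{letter member} $w_{[b]}=b$. The \emph{size} is $|J|+|S|$. A \emph{solution} is a family $(w'_j)$, over any alphabet, that satisfies the equations given by $S$. The diagram is \emph{tight} if every solution with $|w'_j|=|w_j|$ for all $j$ is the image of $(w_j)$ under a letter-to-letter morphism.
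\end{definition}

We always include a member $w_0=\varepsilon$ and the triple $(0,0,0)$. An equality $w_i=w_l$ can then be recorded by the triple $(i,0,l)$.

Each triple makes the positions of $w_i$ and $w_j$ face positions of $w_l$. The \emph{link classes} are the classes of the equivalence relation that this generates on the positions of all members. Solutions with the given lengths are exactly the labellings that are constant on link classes. Hence a diagram is tight if and only if every link class contains the position of a letter member. Deleting all positions of one class always yields a solution.

For each triple $(i,j,l)$ consider the reduced word $g_\ell(w_i,w_j)$. Call $c\in A_\ell$ \emph{loose} if it occurs in some $\pi^\ell(w_j)$, occurs in none of these reduced words, and is not $\pi^\ell(b)$ for any $b\in B$.

\begin{lemma}\label{lem:loose}
Consider a diagram of size at most $N$.
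\begin{itemize}
\item[(a)] For each $\ell$, at most $15N$ letters occur in the words $\pi^\ell(w_j)$ without being loose.
\item[(b)] If $c\in A_\ell$ is loose and a morphism $\rho:A_\ell^*\to\Sigma^*$ agrees with $\ex^\ell$ on all other letters, then $(\rho(\pi^\ell(w_j)))_j$ is a solution with the same letter members.
\item[(c)] If the diagram is tight, its members have width at most $15N$.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:junction}, the number in (a) is at most $15|S|+|B|\le15N$. For (b), take a triple $(i,j,l)$ and let $g=g_\ell(w_i,w_j)$. Then $\rho(g)=\ex^\ell(g)=w_i^{-1}w_lw_j^{-1}=1$. Now apply $\rho$ to the identity $\pi^\ell(w_l)=\pi^\ell(w_i)\,g\,\pi^\ell(w_j)$.

For (c), suppose that $c$ is loose. Let $\rho(c)$ be a word of length $|\ex^\ell(c)|$ over a letter outside $B$. By (b) we get a different solution with the same lengths and the same letter members, contrary to tightness. So there is no loose letter, and (a) applies.
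\end{proof}

\begin{lemma}[Adding witnesses]\label{lem:extend}
From $\chi$ one can compute a function $F$ with the following property. Let $\chi_i$ be the part of $\chi$ that begins with $\exists\bar\beta_i$. Let $\Delta$ be a diagram of size at most $N$ over $B\supseteq C_0$, and suppose that $\chi_i$ is true for given values that are members of $\Delta$. Then $\Delta$ extends to a diagram $\Delta^+$ of size at most $F(N)$ whose members include witnesses for $\chi_i^B$ and the values of all prefixes of its terms. Moreover:
\begin{itemize}
\item[(a)] if $\Delta$ is tight, so is $\Delta^+$;
\item[(b)] if the members of $\Delta$ have width at most $K$, those of $\Delta^+$ have width at most $NK+15F(N)$.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:alphabet}(a), the existential formula $\chi_i^B$ is true. Add to $\Delta$ the extra letters of $\chi_i^B$, a choice of witnesses, and the values of all prefixes of terms, with the triples that build these values. Record each true equation by a triple. For each false equation, with values $p\ne q$, record by further members and triples one of
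\[
p=qar,\qquad q=par,\qquad p=rar'\text{ and }q=rbr'',
\]
where $a,b$ are distinct letter members. The size so far has a computable bound $F(N)$.

Consider the solutions that keep the members of $\Delta$ and all letter members, and replace each other member by a scattered subword of it. All of them respect the alphabet constraints and give every equation of $\chi_i^B$ the same truth value. Let $\Delta^+$ be given by such a solution of least total length.

For (a), a link class without a letter member contains no position of $\Delta$, since $\Delta$ is tight. Deleting this class would contradict minimality. For (b), a loose letter of level $\ell$ must occur in $\pi^\ell(w)$ for some member $w$ of $\Delta$. Otherwise we could erase it by Lemma~\ref{lem:loose}(b), again contradicting minimality. So each level has at most $NK$ loose letters, and Lemma~\ref{lem:loose}(a) gives the bound.
\end{proof}

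The next lemma says that imposing a nontrivial equation costs a letter. It too is proved in the Appendix.

\begin{lemma}\label{lem:nielsen}
Let $C\subseteq\Sigma$ and $\Gamma$ be disjoint finite alphabets. Let $\theta:(C\cup\Gamma)^*\to\Sigma^*$ be nonerasing and fix $C$, and let $\theta(p)=\theta(q)$. There are a set $\Gamma'\subseteq\Gamma$ and nonerasing morphisms $\tau:(C\cup\Gamma)^*\to(C\cup\Gamma')^*$ and $\theta':(C\cup\Gamma')^*\to\Sigma^*$, both fixing $C$, such that:
\begin{itemize}
\item[(a)] $\theta=\theta'\tau$, $\tau(p)=\tau(q)$, and each $\gamma\in\Gamma'$ occurs in $\tau(\gamma)$;
\item[(b)] if $p\ne q$, then $\Gamma'\ne\Gamma$;
\item[(c)] every morphism $\rho$ with $\rho(p)=\rho(q)$ and $|\rho(b)|=|\tau(b)|$ for all $b\in C\cup\Gamma$ has the form $\lambda\tau$, with $\lambda$ letter-to-letter.
\end{itemize}
\end{lemma}

We come to the central argument. We begin by treating each word of a counterexample as a single new letter, and reveal its structure only when the formula forces us to. This requires an infinite alphabet.

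\begin{proposition}\label{prop:small}
From $\chi$ one can compute a number $N^*\ge|C_0|$ with the following property. If $\chi$ is false for some tuple, then it is false for a tuple of members of a tight diagram of size at most $N^*$ whose alphabet contains $C_0$.
\end{proposition}

\begin{proof}
Let $\chi(\bar u^0)$ be false. A \emph{stage} consists of
\begin{itemize}
\item a finite set $\Gamma$ of letters outside $\Sigma$;
\item a nonerasing morphism $\theta:(\Sigma\cup\Gamma)^*\to\Sigma^*$ that fixes $\Sigma$;
\item a tight diagram $\Delta$ over an alphabet $B$ with $C_0\cup\Gamma\subseteq B\subseteq\Sigma\cup\Gamma$;
\item a tuple $\bar u$ of members with $\theta(\bar u)=\bar u^0$.
\end{itemize}
In the first stage, each nonempty component of $\bar u^0$ gets its own letter of $\Gamma$, and the members are $\varepsilon$ and the letters of $C_0\cup\Gamma$. Thus $|\Gamma|\le n$.

There is a bijection from $\Sigma\cup\Gamma$ to $\Sigma$ that fixes $C_0$. So our results on pure formulae also hold over $\Sigma\cup\Gamma$. If $\chi(\bar u)$ is false over this alphabet, we rename the letters and stop. Otherwise we construct a stage with a smaller $\Gamma$, whose size is bounded by a computable function of the present size. This can happen at most $n$ times, which gives $N^*$.

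So suppose that $\chi(\bar u)$ is true over $\Sigma\cup\Gamma$. We assign the quantified variables from left to right and maintain two conditions: the rest of the formula is true over $\Sigma\cup\Gamma$ for the chosen values, and it is false over $\Sigma$ for their images under $\theta$.
\begin{itemize}
\item At $\exists\bar\beta_i$, extend the diagram by Lemma~\ref{lem:extend} and take the witnesses that it provides for this block. The first condition holds by Lemma~\ref{lem:alphabet}(a). The second holds for any choice.
\item At $\forall x_i$, choose a letter of $\Sigma$ that maintains the second condition. It is fixed by $\theta$, and the first condition holds for any choice. If the letter is new to the diagram, add it as a letter member.
\end{itemize}
The diagram stays tight, and we continue to call it $\Delta$, with alphabet $B$.

At the end, $\omega$ is true for the chosen values and false for their images. Morphisms preserve true equations. Hence some equation of $\omega$ has sides with values $p\ne q$ and $\theta(p)=\theta(q)$. Both values are members, by the last use of Lemma~\ref{lem:extend}. Apply Lemma~\ref{lem:nielsen} with $C=B\cap\Sigma$. The next stage has the smaller set $\Gamma'$, the morphism $\theta'$ extended by the identity on $\Sigma$, and the tuple $\tau(\bar u)$. Its diagram has the members $\tau(w_j)$, the old triples, and a triple recording $\tau(p)=\tau(q)$. For each $\gamma\in\Gamma'$ we also write $\tau(\gamma)=r\gamma r'$, and add $r$, $r\gamma$, $r'$ and a new letter member $\gamma$, with the two triples recording this factorization.

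It remains to prove tightness. Let $(w'_j)$ be a solution of the new diagram with the same lengths. For each old index $j$, cut $w'_j$ into pieces of lengths $|\tau(b)|$, as $b$ runs through the letters of $w_j$. Regarding the pieces as letters, we obtain a solution of $\Delta$ with the lengths $|w_j|$. Since $\Delta$ is tight, the piece depends only on $b$. Call it $\rho(b)$. Then $w'_j=\rho(w_j)$, and the new triple gives $\rho(p)=\rho(q)$. By Lemma~\ref{lem:nielsen}(c), $w'_j=\lambda(\tau(w_j))$ for a letter-to-letter morphism $\lambda$. The added members are factors of the others, at positions determined by the lengths, so they are mapped by $\lambda$ as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
We solve the problem obtained in Step 1. Fix $B\supseteq C_0$ with $|B|=N^*$ and put $K=15N^*$. Rename the diagram of Proposition~\ref{prop:small} into $B$, fixing $C_0$, and then apply Lemma~\ref{lem:loose}(c). This shows that if $\chi$ is false anywhere, it is false for a tuple $\bar u$ of words over $B$ of width at most $K$.

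For any tuple $\bar u$ of such words, the members $\bar u$, $\varepsilon$ and the letters of $B$ form a diagram of size at most $N=n+|B|+2$. Put $K'=NK+15F(N)$. By Lemmas~\ref{lem:alphabet}(a) and~\ref{lem:extend}(b), $\chi(\bar u)$ is true if and only if $\chi^B(\bar u)$ has witnesses which, together with the values of all prefixes of terms, have width at most $K'$. The existence of a tuple that falsifies $\chi$ is therefore expressed by a computable first-order sentence about $\mathcal W(B\cup\{f_1,\dots,f_m\},K')$. Proposition~\ref{prop:auto} decides this sentence.
\end{proof}

Negating the conclusion of an entailment gives the following consequence.

\begin{corollary}
The entailment $\varphi\vDash\varphi'$ is decidable when $\varphi$ belongs to $(\Ax^*\cap\Aa^*)\mathrm{SeqSL}$ and $\varphi'$ has the form (\ref{eq:one}), with no $\mem$ and no quantified address term.
\end{corollary}

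\section{Undecidable fragments}

\begin{theorem}[Undecidable fragments]\label{thm:und}
With free variables allowed, satisfiability is undecidable for each of the fragments
\[
\text{(a) }\Ax^3\Ex^*,\qquad\text{(b) }\Ax^3\Ea^*\cap\Aa^*,\qquad\text{(c) }\Aa^*\Ex^*,\qquad\text{(d) }\Ax^3\Aa,\qquad\text{(e) }\Aa^*\Ea^*.
\]
Except in (c), this holds even if the heap is accessed only through $\pt$.
\end{theorem}

Parts (a) and (e) are essentially known \cite{cyo,dzz}, and we include short proofs for completeness. The idea behind (b) and (c) is that two words can mark an arbitrarily large set of letters as their only nonempty common factors.

A \emph{tile system} is a finite set $\mathcal T$ with relations $\mathcal H,\mathcal V\subseteq\mathcal T^2$. It is undecidable whether a tile system admits a doubly periodic tiling of the plane \cite{gk}. Say that $(t,t',t'')$ \emph{matches} if $(t,t')\in\mathcal H$ and $(t,t'')\in\mathcal V$. A \emph{finite grid} is a finite nonempty set $X$, coloured by tiles, with commuting maps $\mathsf r,\mathsf u:X\to X$ such that the colours of $a,\mathsf r(a),\mathsf u(a)$ match for all $a$.

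A periodic tiling gives a finite grid, namely a torus. Conversely, in a finite grid both maps permute the set $(\mathsf r\mathsf u)^{|X|}(X)$. For $a$ in this set, the colours of $\mathsf r^i\mathsf u^j(a)$ form a periodic tiling. So the existence of a finite grid is undecidable. We code the tiles $t$ by distinct words $\hat t\in\{\nil,\#\}^*$ of a common length.

\medskip
\begin{proof}[Proof of Theorem~\ref{thm:und}]
\emph{(a)} Consider the sentence
\begin{equation}\label{eq:grid}
\forall x\,y\,z\ \exists x_0\,y_0\,z_0\,v\,y'\,z'.\quad
\Bigl(\bigvee_t x_0\pt\hat t\,y_0z_0\Bigr)\wedge
\bigwedge_t\Bigl(x\pt\hat t\,yz\Rightarrow\bigvee_{t',t''}\bigl(y\pt\hat t'\,y'v\wedge z\pt\hat t''\,vz'\bigr)\Bigr),
\end{equation}
where the last disjunction ranges over the pairs for which $(t,t',t'')$ matches. In a model, the addresses $a$ with a content of the form $\hat t\,bc$ make up a finite grid, with $\mathsf r(a)=b$ and $\mathsf u(a)=c$. Conversely, a finite grid $X\subseteq\mathrm{Loc}$ stored in this way is a model.

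\emph{(b)} Take free sequence variables $\mu,\nu$ and put
\[
\Com(\beta,\bar\gamma)\;\eqdef\;\neg(\beta==\varepsilon)\wedge\mu==\gamma_1\beta\gamma_2\wedge\nu==\gamma_3\beta\gamma_4 .
\]
In (\ref{eq:grid}), make $x_0,y_0,z_0$ free. The variables $v,y',z'$ are not used as addresses. Turn them into existential sequence variables, and require each of them to satisfy $\Com$ with its own existential tuple $\bar\gamma$. Conjoin
\[
\forall\beta_1\,\beta_2\,\bar\gamma.\quad\Com(\beta_1\beta_2,\bar\gamma)\Rightarrow(\beta_1==\varepsilon\vee\beta_2==\varepsilon).
\]
This forces the three sequences to be letters, so every model satisfies (\ref{eq:grid}). Conversely, given a finite grid $X$, let $\mu$ list $X$ without repetition and let $\nu$ be the reverse list. The nonempty common factors of $\mu$ and $\nu$ are exactly the letters of $X$, so both conjuncts hold.

\emph{(c)} Now the witnesses for $\Com$ are stored in the heap. For four program variables $\bar p$ and four sequence variables $\bar\gamma$, put
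\[
\Rec_t(x,y,z;\bar p,\bar\gamma)\;\eqdef\;x\pt\hat t\,yz\,p_1p_2p_3p_4\ \wedge\ \bigwedge_i\alloc(p_i)\ \wedge\ \Bigl(\bigl(\bigwedge_i p_i\pt\gamma_i\bigr)\Rightarrow\Com(x,\bar\gamma)\Bigr).
\]
With $\beta_0$ and $\bar\gamma^0$ free, and with the disjunction ranging over matching triples, consider
\begin{align*}
&\forall\beta\,\bar\gamma\,\bar\gamma^1\bar\gamma^2\bar\gamma^3\ \ \exists x\,y\,z\,v\,y'\,z'\,\bar p^1\bar p^2\bar p^3.\quad\Com(\beta_0,\bar\gamma^0)\ \wedge\ \Bigl(\Com(\beta,\bar\gamma)\Rightarrow\\
&\qquad\beta==x\ \wedge\bigvee_{t,t',t''}\bigl(\Rec_t(x,y,z;\bar p^1,\bar\gamma^1)\wedge\Rec_{t'}(y,y',v;\bar p^2,\bar\gamma^2)\wedge\Rec_{t''}(z,v,z';\bar p^3,\bar\gamma^3)\bigr)\Bigr).
\end{align*}
In a model, let $X$ be the finite nonempty set of nonempty common factors of $\mu$ and $\nu$. Fix $\beta\in X$ and a tuple $\bar\gamma$ witnessing this. Then $\beta$ is a letter. The three tiles and all existential values are determined by $\beta$ and the heap, so they do not depend on $\bar\gamma^1,\bar\gamma^2,\bar\gamma^3$. We may therefore take for $\bar\gamma^2$ and $\bar\gamma^3$ the contents of the allocated cells $\bar p^2$ and $\bar p^3$. This yields $y,z\in X$. Hence $X$ is a finite grid.

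Conversely, given a finite grid, choose $\mu,\nu$ as in (b). Give each $a\in X$ four additional cells, holding the parts of $\mu$ and $\nu$ before and after $a$. Store at $a$ its colour, its two neighbours and these four addresses. The formula then holds.

\emph{(d)} We reduce from Post's correspondence problem \cite{post}. An instance is a pair of nonerasing morphisms $g_1,g_2:\{1,\dots,k\}^*\to\{\nil,\#\}^*$, and the question is whether $g_1(I)=g_2(I)$ for some $I\ne\varepsilon$. Put $o_1=\nil$ and $o_2=\#$. Take free variables $z_1,z_2,c_1,\dots,c_k,\mu,\nu$, and require the $c_i$ to be distinct and different from $\#$. Under the prefix $\forall x\,y_1\,y_2\,\forall\alpha$, conjoin the following formulae, for all $j\in\{1,2\}$ and $i\le k$:
\begin{align}
&\textstyle\bigvee_{i'}\bigl(z_1\pt o_1\,c_{i'}\,\mu\,\#\#\ \wedge\ z_2\pt o_2\,c_{i'}\,\mu\,\#\#\bigr),\label{p1}\\
&\textstyle x\pt o_j\,y_1\,\alpha\ \Rightarrow\ \bigl(y_1=\#\vee\bigvee_{i'}y_1=c_{i'}\bigr),\label{p2}\\
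&x\pt o_j\,c_i\,y_1y_2\,\alpha\ \Rightarrow\ y_j\pt o_j\,\alpha\,g_j(i),\label{p3}\\
&x\pt o_j\,\#\,\alpha\ \Rightarrow\ \alpha==\nu.\label{p4}
\end{align}
In a model, call a pair $(r,I)$ \emph{present} if both words $o_j\,r\,\#\#\,g_j(I)$ are contents of cells. By (\ref{p1}), some pair $(c_i\mu,\varepsilon)$ is present. Let $(r,I)$ be present, with $r$ beginning with $c_i$. By (\ref{p3}), the next two letters of $r\#\#$ are allocated. They therefore differ from $\#$ and belong to $r$. Thus $r=c_ib_1b_2r'$, and $(r',Ii)$ is present. Eventually we reach a present pair with $I\ne\varepsilon$ in which $r$ begins with no $c_i$. By (\ref{p2}), the word $r\#\#$ then begins with $\#$, and (\ref{p4}) gives $g_1(I)=g_2(I)$.

Conversely, let $I=i_1\cdots i_l$ be a solution. Take distinct locations $b_{j,e}$ for $j\in\{1,2\}$ and $0\le e\le l$. Let the heap consist of the cells
\[
h(b_{j,e})=o_j\,r_e\,\#\#\,g_j(i_1\cdots i_e),\qquad\text{where }r_e=\prod_{e<d\le l}c_{i_d}\,b_{1,d}\,b_{2,d}.
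\]
With $z_j=b_{j,0}$, $c_{i_1}\mu=r_0$ and $\nu=\#\,g_1(I)$, all four formulae hold.

\emph{(e)} Take an instance as in (d), two distinct locations $c,d$, and free variables $\mu,\nu$. The following conditions can be written with prefix $\Aa^*\Ea^*$.
\begin{itemize}
\item The word $\nu$ is nonempty and avoids $c$, and $c\nu d\nu c$ is a factor of $\mu$.
\item Whenever $c\alpha d\beta c$ is a factor of $\mu$, either $\alpha\beta$ is empty, or it contains $c$, or there are $i,\alpha',\beta'$ such that $\alpha=\alpha'g_1(i)$, $\beta=\beta'g_2(i)$ and $c\alpha'd\beta'c$ is a factor of $\mu$.
\end{itemize}
In a model, descent from $(\nu,\nu)$ gives a solution. Conversely, for a solution $I$ take $\nu=g_1(I)$ and $\mu=c\prod_{I'}g_1(I')\,d\,g_2(I')\,c$, where $I'$ ranges over the prefixes of $I$.
\end{proof}

The fragment $\Ax^*\Aa^*$ is undecidable even for sentences, by the mechanism of \cite{eip}. A sentence with prefix $\Ax^*\Aa$ can say that the heap is nonempty and that every content has the form $\hat t\,yz$, where the sequence variable serves to exclude longer contents. It can also say that both pointers of each cell are allocated, that the colours match, and that the two pointer maps commute. Its models are the finite grids.

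\medskip
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Rename bound variables apart, and make the leading existential variables of each conjunct free. In case (I), concatenating the prefixes gives a formula of the form (\ref{eq:one}). In case (II), merging conjuncts of the same sort gives a formula of the form (\ref{eq:two}) with $m=0$. Theorems~\ref{thm:one} and~\ref{thm:two} apply.

Conversely, suppose that the fragment is decidable. By Theorem~\ref{thm:und}(d), no set $\In(P_i)$ contains both universal kinds, since universal quantifiers commute. So a nonempty $\In(P_i)$ contains exactly one universal kind, and each other kind in it occurs after a block of that kind. If that kind is $\Ax$, part (a) excludes $\Ex$. If it is $\Aa$, parts (c) and (e) exclude $\Ex$ and $\Ea$. Each $\In(P_i)$ is therefore one of $\varnothing$, $\{\Ax\}$, $\{\Aa\}$ and $\{\Ax,\Ea\}$. By part (b), the last two do not both occur. Hence (I) or (II) holds.
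\end{proof}

\section{Conclusion}

We have classified the prefix fragments of sequence-heap separation logic, and their conjunctions, for formulae with free variables, both separating connectives and blocks of unbounded length. The quantifier-free fragment extends to two decidable families, and every prefix fragment outside them is undecidable. The following questions are not answered here.
\begin{itemize}
\item What is the exact complexity in Theorem~\ref{thm:one} when $m$ is unbounded? Does Theorem~\ref{thm:two} admit an elementary bound?
\item Is $\Aa^*\Ex^*$ decidable without separating implication? It is the only case of Theorem~\ref{thm:und} whose proof uses that connective.
\item Where is the boundary for sentences, or for prefixes with a fixed number of quantifiers?
\end{itemize}

\begin{thebibliography}{99}
\bibitem{reynolds} J. C. Reynolds, ``Separation logic: a logic for shared mutable data structures,'' in \emph{LICS}, 2002.
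\bibitem{cao} T. Cao, B. Zhang, Z. Jin, Y. Cao, and H. Wang, ``A separation logic for sequences in pointer programs and its decidability,'' arXiv:2301.06237, 2023.
\bibitem{cyo} C. Calcagno, H. Yang, and P. W. O'Hearn, ``Computability and complexity results for a spatial assertion language for data structures,'' in \emph{FSTTCS}, 2001.
\bibitem{eip} M. Echenim, R. Iosif, and N. Peltier, ``On the expressive completeness of Bernays-Sch\"onfinkel-Ramsey separation logic,'' arXiv:1802.00195, 2018.
\bibitem{makanin} G. S. Makanin, ``The problem of solvability of equations in a free semigroup,'' \emph{Mat. Sbornik}, vol. 103, 1977.
\bibitem{dgh} V. Diekert, C. Guti\'errez, and C. Hagenah, ``The existential theory of equations with rational constraints in free groups is PSPACE-complete,'' \emph{Inform. and Comput.}, vol. 202, 2005. Numbering as in arXiv:cs/0103018.
\bibitem{furia} C. A. Furia, ``What's decidable about sequences?'' in \emph{ATVA}, 2010.
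\bibitem{jlmr} A. Je\.z, A. W. Lin, O. Markgraf, and P. R\"ummer, ``Decision procedures for sequence theories,'' in \emph{CAV}, 2023.
\bibitem{durnev} V. G. Durnev, ``Undecidability of the positive $\forall\exists^3$-theory of a free semigroup,'' \emph{Siberian Math. J.}, vol. 36, 1995.
\bibitem{day} J. Day, V. Ganesh, P. He, F. Manea, and D. Nowotka, ``The satisfiability of extended word equations: the boundary between decidability and undecidability,'' arXiv:1802.00523, 2018.
\bibitem{vr} Yu. M. Vazhenin and B. V. Rozenblat, ``Decidability of the positive theory of a free countably generated semigroup,'' \emph{Math. USSR-Sbornik}, vol. 44, 1983.
\bibitem{dzz} V. G. Durnev, O. V. Zetkina, and A. I. Zetkina, ``On `simple' algorithmically undecidable fragments of elementary theory of an infinitely generated free semigroup,'' \emph{Chebyshevskii Sb.}, vol. 21, no. 4, pp. 56--71, 2020.
\bibitem{nong} G. Nong, S. Zhang, and W. H. Chan, ``Two efficient algorithms for linear time suffix array construction,'' \emph{IEEE Trans. Comput.}, vol. 60, 2011.
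\bibitem{nunes} D. S. N. Nunes, F. A. Louza, S. Gog, M. Ayala-Rinc\'on, and G. Navarro, ``A grammar compression algorithm based on induced suffix sorting,'' arXiv:1711.03205, 2017.
\bibitem{akagi} T. Akagi, D. K\"oppl, Y. Nakashima, S. Inenaga, H. Bannai, and M. Takeda, ``Grammar index by induced suffix sorting,'' arXiv:2105.13744, 2021.
\bibitem{pr} W. Plandowski and W. Rytter, ``Application of Lempel-Ziv encodings to the solution of word equations,'' in \emph{ICALP}, 1998.
\bibitem{jez} A. Je\.z, ``Recompression: a simple and powerful technique for word equations,'' \emph{J. ACM}, vol. 63, 2016.
\bibitem{lothaire} M. Lothaire, \emph{Combinatorics on Words}. Addison-Wesley, 1983, ch. 9.
\bibitem{sela} Z. Sela, ``Diophantine geometry over groups IV: an iterative procedure for validation of a sentence,'' \emph{Israel J. Math.}, vol. 143, 2004.
\bibitem{bes} A. B\`es, ``An application of the Feferman-Vaught theorem to automata and logics for words over an infinite alphabet,'' \emph{Log. Methods Comput. Sci.}, vol. 4, 2008.
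\bibitem{gk} Yu. Sh. Gurevich and I. O. Koryakov, ``Remarks on Berger's paper on the domino problem,'' \emph{Siberian Math. J.}, vol. 13, 1972.
\bibitem{post} E. L. Post, ``A variant of a recursively unsolvable problem,'' \emph{Bull. Amer. Math. Soc.}, vol. 52, 1946.
\end{thebibliography}

\section*{Appendix}

A \emph{gap} of a word is the place between two adjacent letters. A valley covers an interval of at least two gaps: one descent, then possibly some gaps between equal letters, then one ascent. Its cut is at the descent. Distinct valleys thus cover disjoint intervals, and each valley lies within the two blocks adjacent to its cut. Every block except the first has length at least two. Hence $|\pi(w)|<|w|$ whenever $|w|\ge2$.

\medskip
\begin{proof}[Proof of Lemma~\ref{lem:junction}]
We show by induction on $\ell$ that there are factorizations
\[
\pi^\ell(u)=Xp,\qquad\pi^\ell(v)=qY,\qquad\pi^\ell(uv)=XrY,\qquad|p|,|q|,|r|\le5.
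\]
The lemma follows, because $g_\ell(u,v)=p^{-1}rq^{-1}$. For $\ell=0$, take $p=q=r=\varepsilon$.

For the inductive step, let $X'$ be $\pi(X)$ without its last block, and let $Y'$ be $\pi(Y)$ without its first block. If $X$ or $Y$ is empty, so is $X'$ or $Y'$. The cuts of $X$ and $Y$ remain cuts of $XrY$. Any other cut of $XrY$ lies to the right of all cuts of $X$ and to the left of all cuts of $Y$. So $\pi(XrY)=X'r'Y'$, where $|r'|$ is at most one more than the number of valleys contained in neither $X$ nor $Y$.

Each such valley covers one of the at most six consecutive gaps from the end of $X$ to the beginning of $Y$. At most four disjoint intervals of length at least two can meet six consecutive gaps. Hence $|r'|\le5$. The same argument, with one outer factor empty, gives $\pi(Xp)=X'p'$ and $\pi(qY)=q'Y'$ with $|p'|,|q'|\le5$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:auto}]
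We construct the automata required by Fact~\ref{fact:bes}.

\emph{Codes.} Let $w$ have width at most $K$. Let $L$ be least with $|\pi^L(w)|\le1$, and let $\Lambda_\ell$ be the increasing list of the letters of $\pi^\ell(w)$. A block is a nondecreasing word followed by a nonincreasing word, so it has fewer than $2K$ maximal runs of equal letters. The code of $w$ is $c_0\cdots c_L$. Here $c_0$ names $\Lambda_0\subseteq A$. For $\ell\ge1$, the symbol $c_\ell$ describes each entry of $\Lambda_\ell$ by its maximal runs, each run being an index into $\Lambda_{\ell-1}$ and an exponent. Each $c_\ell$ fits into a vector of $\mathbb N^d$, with $d$ depending only on $A$ and $K$. The code determines $w$. Above level $L$ the parse consists of a single one-letter block, or is empty, and the automata interpret padding accordingly.

\emph{Domain.} A well-formed sequence $c_0\cdots c_L$ specifies list lengths $n_\ell\le K$, with $n_L\le1$, and morphisms $\sigma_\ell:\{1,\dots,n_\ell\}^*\to\{1,\dots,n_{\ell-1}\}^*$. Put $v_L=1^{n_L}$ and $v_{\ell-1}=\sigma_\ell(v_\ell)$. The sequence is the code of $v_0$, read through $\Lambda_0$, if and only if:
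\begin{enumerate}
\item every index up to $n_\ell$ occurs in $v_\ell$, for each $\ell$, and $|v_{L-1}|\ge2$ if $L>0$;
\item for $\ell\ge1$, the words $\sigma_\ell(1),\dots,\sigma_\ell(n_\ell)$ are nonempty, valley-free and in strictly increasing lexicographic order;
\item for $\ell\ge1$ and each two-letter factor $ij$ of $v_\ell$, the word $\sigma_\ell(i)\sigma_\ell(j)$ has a cut at the junction.
\end{enumerate}
Necessity follows from the remarks opening this Appendix. For sufficiency, condition 3 makes every junction in $\sigma_\ell(v_\ell)$ a cut. By condition 2, every valley covers a junction. By disjointness, it is the valley whose cut is at that junction. So the cuts are exactly the junctions.

The set of factors of $v_\ell$ of lengths one and two is a bounded amount of information. The corresponding set for $v_{\ell-1}$ is Presburger-definable from it and $c_\ell$. An automaton guesses these sets, checks consecutive guesses against each other, checks the last guess against $v_L$, and verifies conditions 1--3. The unary predicates of the structure can be read directly from a code.

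\emph{Concatenation.} On the codes of $u,v,w$, the automaton keeps track of how the three lists $\Lambda_\ell$ merge into one ordered list of at most $3K$ letters. At level $0$ this is given. At level $\ell+1$ it is determined by the merging at level $\ell$ and by lexicographic comparisons of words with boundedly many runs. These comparisons are Presburger conditions.

The automaton also guesses, at each level, a free group element $g_\ell$ of length at most $15$ over the merged list. It checks that
\[
g_0=1,\qquad\ex(g_{\ell+1})=g_\ell,\qquad\pi^L(w)=\pi^L(u)\,g_L\,\pi^L(v),
\]
where $L$ is the last level read. The last check involves only bounded data. The middle check says that a product of boundedly many powers of generators is trivial. Such a product is trivial if and only if it is empty, or it remains trivial after deleting a power with exponent zero or merging two adjacent powers of the same generator. By induction on the number of powers, this is a Presburger condition.

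If the checks succeed, applying $\ex^L$ to the last equation gives $w=uv$. If $w=uv$, the elements $g_\ell(u,v)$ of Lemma~\ref{lem:junction} use only letters of the merged lists and pass all the checks.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nielsen}]
We use induction on $\sum_{\gamma\in\Gamma}|\theta(\gamma)|$. If $p=q$, take $\Gamma'=\Gamma$, $\tau=\mathrm{id}$ and $\theta'=\theta$.

Otherwise, since $\theta$ is nonerasing, $p=rap'$ and $q=rbq'$ with distinct letters $a,b$. One of $\theta(a),\theta(b)$ is a prefix of the other, so $a$ and $b$ are not both in $C$. By symmetry we may assume that $a\in\Gamma$ and that $\theta(b)$ is a prefix of $\theta(a)$. Define a morphism $\eta$ that fixes all letters other than $a$, as follows.
\begin{itemize}
\item If $\theta(a)=\theta(b)$, put $\eta(a)=b$ and remove $a$ from $\Gamma$.
\item Otherwise put $\eta(a)=ba$ and keep $\Gamma$.
\end{itemize}
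In both cases $\theta=\theta_1\eta$, where $\theta_1$ is nonerasing, fixes $C$ and has a smaller sum of lengths. Apply the induction hypothesis to $\theta_1$, $\eta(p)$ and $\eta(q)$. It gives $\Gamma'$, $\tau_1$ and $\theta'$, and we put $\tau=\tau_1\eta$.

Part (a) is immediate. Part (b) holds in the first case because $a$ was removed. In the second case $\eta$ is injective, so $\eta(p)\ne\eta(q)$ and the induction hypothesis applies. For (c), the equation $\rho(p)=\rho(q)$ makes one of $\rho(a),\rho(b)$ a prefix of the other. Their lengths are those of $\tau(a)$ and $\tau(b)$. Hence $\rho=\rho_1\eta$, where $\rho_1$ gives each letter an image of the same length as $\tau_1$ does. By induction $\rho_1=\lambda\tau_1$, and so $\rho=\lambda\tau$.
\end{proof}

\end{document}
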